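\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\cut}{\mathsf{cut}}

\begin{document}

\title{Inapproximability for $k$-means Directly from Max-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
In the $k$-means problem, one places $k$ centers in Euclidean space, and every input point pays its squared distance to the nearest center.
Lee, Schmidt and Wright proved that approximating the least total payment within a factor of $1.0013$ is NP-hard.
We give a simpler proof, which reaches the factor $1.01$.
It starts from Max-Cut on arbitrary graphs and bounds the cost of every cluster by the same Cauchy--Schwarz estimate.
\end{abstract}

An instance of the \emph{$k$-means problem} is a finite set $P \subset \mathbb{R}^d$ together with an integer $k$, and its optimum is
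\[
\opt(P) = \min_{c_1, \dots, c_k \in \mathbb{R}^d} \ \sum_{x \in P} \min_{i} \|x-c_i\|^2 .
\]
The points served by one center form a \emph{cluster}.
Awasthi, Charikar, Krishnaswamy and Sinop~\cite{ACKS15} showed that the problem is APX-hard, and Lee, Schmidt and Wright~\cite{LSW17} shortened the argument and obtained the explicit factor $1.0013$.
Larger factors have since been reached with heavier tools. Cohen-Addad and Karthik~\cite{CK19} derived $1.07$ from the Unique Games Conjecture, and Cohen-Addad, Karthik and Lee~\cite{CKL22} obtained $1.06$ under randomized reductions from a multilayered PCP.
For exact optimization, Aman, Karthik and Punna~\cite{AKP24} gave short NP-hardness proofs from coloring and from a variant of Max-Cut. These have constant $k$ and give no constant gap.

The proofs in~\cite{ACKS15,LSW17} reduce from Vertex Cover.
An edge $pq$ becomes the sum $b_p+b_q$ of two standard basis vectors, and a cheap clustering has to be turned into a small set of vertices that touches \emph{every} edge.
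This is delicate for two reasons.
First, a triangle is as cheap as a star. Triangles must therefore be removed from the graph, and a structural lemma is needed to show that all remaining non-stars cost more.
Second, the gap shrinks as the degree grows.
For this reason,~\cite{LSW17} relies on the hardness of Vertex Cover on $4$-regular graphs, which Chleb\'{i}k and Chleb\'{i}kov\'{a}~\cite{CC06} derive from the work of H{\aa}stad~\cite{H01} by means of amplifier graphs.

We avoid both difficulties by starting from H{\aa}stad's result for Max-Cut.
In a regular graph, the number of edges touched by a vertex set of given size is determined by the cut that the set defines.
If the degree is large, then each cluster saves, up to a negligible error, no more than its best single vertex does.
Together these facts give an asymptotic formula for the $k$-means optimum in terms of the maximum cut.
There is no need for amplifiers, triangle removal, a classification of clusters or a case distinction.
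The price is an instance of polynomial rather than linear size.

Several ingredients come from earlier work.
The embedding, and the expression for the cost of a cluster by its degrees, are from~\cite{ACKS15}.
The idea of counting covered edges in dense instances, instead of covering all of them, is from~\cite{CK19,CKL22}. Karthik and Minzer~\cite{KM26} also use it, together with a blow-up of the vertices.
The relation between cuts and coverage is folklore, and Austrin and Stankovi\'{c}~\cite{AS19} use it to transfer hardness.
Copying vertices in proportion to their degrees follows Trevisan~\cite{T01}.
The estimate in Lemma~\ref{lem:cost} is a weighted form of a bound familiar from triangle counting~\cite{CN85}.
Our contribution is the short route that combines them. Apart from Theorem~\ref{thm:maxcut}, everything is proved below.

\section{Main Result}
We prove the theorem of~\cite{LSW17} with $1.01$ in place of $1.0013$. The reduction is deterministic and outputs an unweighted set of distinct points.
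\begin{theorem}\label{thm:main}
Approximating $k$-means within a factor of $1.01$ is NP-hard.
\end{theorem}

For a loopless graph $G$, possibly with parallel edges, let $\gamma(G)$ be the largest fraction of its edges that lie in one cut.
\begin{theorem}[\cite{H01,TSSW00}, see also Appendix~\ref{appendix:thm2}]\label{thm:maxcut}
Given a graph $G$ and a rational $\alpha \in [\frac12,1]$, it is NP-hard to tell the following cases apart.
\begin{itemize}
\item $\gamma(G) \ge \alpha$.
\item $\gamma(G) \le \frac{17}{18}\alpha$.
\end{itemize}
\end{theorem}

Given $G$, delete its isolated vertices and replace it by two disjoint copies of itself. This does not change $\gamma := \gamma(G)$.
Let $m$ be the resulting number of edges.
By taking one side of a maximum cut in the first copy and the opposite side in the second, we see that $G$ now has a maximum cut $(U, V(G)\setminus U)$ with $\sum_{v \in U} \deg(v) = m$.

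Next we pass to a regular weighted graph $H$ of large degree $t := m^3$.
Replace each vertex $v$ by a \emph{cloud} of $t\deg(v)$ vertices.
Each edge $uv$ of $G$ spreads a weight of $t^2$ evenly over the pairs between the clouds of $u$ and $v$, so each pair receives $1/(\deg(u)\deg(v))$.
Contributions of parallel edges, of which there are at most $\deg(u)$, are added.
Thus $H$ is a simple graph with edge weights $w_e \in [1/m^2, 1]$ and total weight $W := t^2m$. Every vertex in the cloud of $v$ has weighted degree $\deg(v) \cdot t^2/(t \deg(v)) = t$.

For $S \subseteq V(H)$, let $\cov(S)$ be the weight of the edges with at least one endpoint in $S$, and let $\cut(S)$ be the weight of those with exactly one. Summing the degrees in $S$ gives
\begin{equation}\label{eq:cov}
2\,\cov(S) = t|S| + \cut(S).
\end{equation}

Let $(b_p)_{p \in V(H)}$ be the standard basis of $\mathbb{R}^{V(H)}$.
For each edge $e = pq$ of $H$, take the point $x_e = b_p + b_q$ with weight $w_e$. Set $k := tm+1$ and
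\[
\opt_w := \min_{c_1,\dots,c_k} \sum_{e \in E(H)} w_e \min_i \|x_e - c_i\|^2 .
\]
The weights are only a convenience. The actual instance $P$ has the same $k$ and one more coordinate, and it consists of the distinct points $(x_e, j/t^2)$ for $e \in E(H)$ and $j = 1, \dots, \lceil t w_e \rceil$.
Since $m \le tw_e \le t$, rounding up increases $tw_e$ by a factor of at most $1+1/m$, and the new coordinate is at most $1/t$. Hence $|P| \le 2tW = 2m^{10}$, the construction takes polynomial time, and
\begin{equation}\label{eq:weights}
t \cdot \opt_w \ \le\ \opt(P) \ \le\ (1+1/m) \cdot t \cdot (\opt_w + W/t^2).
\end{equation}
For the left inequality, drop the last coordinate of all points and centers. For the right one, append a zero to every center.

It remains to estimate $\opt_w$.
We view a cluster as a nonempty set $C \subseteq E(H)$ and write $\cost(C) = \min_c \sum_{e \in C} w_e\|x_e - c\|^2$.
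Let $w(C)$ be its total weight, and let $\Delta(C)$ be the largest weighted degree in the graph $(V(H),C)$.

\begin{lemma}\label{lem:cost}
Every cluster satisfies $\cost(C) \ge 2w(C) - \Delta(C) - \sqrt{2w(C)}$.
\end{lemma}
\begin{proof}
Put $l = w(C)$, and let $\delta = \sum_{e \in C} w_e x_e$ be the vector of weighted degrees in $C$.
For every center $c$, completing the square gives
\[
\sum_{e \in C} w_e \|x_e - c\|^2 = 2l - 2\langle \delta, c\rangle + l\|c\|^2 \ \ge\ 2l - \|\delta\|^2/l .
\]
Of two degrees $\delta_p$ and $\delta_q$, the larger is at most $\Delta(C)$ and the smaller is at most $\sqrt{\delta_p\delta_q}$. By Cauchy--Schwarz,
\[
\|\delta\|^2 = \sum_{pq \in C} w_{pq}(\delta_p + \delta_q)
\ \le\ l\,\Delta(C) + \Big(\sum_{pq \in C} w_{pq}^2\Big)^{1/2}\Big(\sum_{pq \in C} \delta_p\delta_q\Big)^{1/2}.
\]
The first sum in parentheses is at most $l$, because all weights are at most $1$.
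The second is at most $\frac12(\sum_p \delta_p)^2 = 2l^2$, because $H$ is simple.
Hence $\|\delta\|^2/l \le \Delta(C) + \sqrt{2l}$.
\end{proof}

\subsection{Completeness}
\begin{lemma}\label{lem:complete}
$\opt_w \le \frac{3-\gamma}{2}\,W$.
\end{lemma}
\begin{proof}
Let $S$ be the union of the clouds of the vertices in $U$.
Then $|S| = tm = k-1$ and $\cut(S) = \gamma W$, so $\cov(S) = \frac{1+\gamma}{2}W$ by~\eqref{eq:cov}.
Place a center at $b_p$ for each $p \in S$, and the last center at the origin.
Every point $x_e$ has squared distance $2$ from the origin, and squared distance $1$ from $b_p$ if $p$ is an endpoint of $e$.
The cost is therefore at most $2W - \cov(S) = \frac{3-\gamma}{2}W$.
\end{proof}

\subsection{Soundness}
\begin{lemma}\label{lem:sound}
$\opt_w \ge \big(\frac{3-\gamma}{2} - \frac{3}{\sqrt t}\big)W$.
\end{lemma}
\begin{proof}
An optimal solution partitions $E(H)$ into at most $k$ clusters $C_i$.
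Pick a vertex of largest weighted degree in each cluster, and let $S$ be the set of picked vertices.
The clusters share no edges, so $\sum_i \Delta(C_i) \le \cov(S)$.

Choose a uniformly random representative from each cloud, independently, and split the vertices of $G$ according to whether their representatives lie in $S$.
The expected size of this cut is $\cut(S)/t^2$, and so $\cut(S) \le t^2 \gamma m = \gamma W$.
As $t|S| \le tk = W+t$, equation~\eqref{eq:cov} gives $\cov(S) \le \frac{1+\gamma}{2}W + \frac t2$.

Now sum Lemma~\ref{lem:cost} over the clusters. By concavity of the square root,
\[
\opt_w \ \ge\ 2W - \cov(S) - \sqrt{2kW} \ \ge\ \frac{3-\gamma}{2}\,W - \frac t2 - \sqrt{2kW}.
\]
Finally, $t/2 \le W/\sqrt t$, and $\sqrt{2kW} \le 2W/\sqrt{t}$ because $k \le 2W/t$.
\end{proof}

Inserting Lemmas~\ref{lem:complete} and~\ref{lem:sound} into~\eqref{eq:weights} yields the promised formula
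\[
\opt(P) = \Big(\frac{3-\gamma(G)}{2} \pm O(1/m)\Big)\, tW .
\]
The two cases of Theorem~\ref{thm:maxcut} thus become the following.
\begin{itemize}
\item $\opt(P) \le (3 - \alpha + O(1/m))\, tW/2$.
\item $\opt(P) \ge (3 - \frac{17}{18}\alpha - O(1/m))\, tW/2$.
\end{itemize}
Since $\alpha \ge \frac12$, the ratio of these bounds is, up to an additive $O(1/m)$,
\[
\frac{3 - \frac{17}{18}\alpha}{3-\alpha} = 1 + \frac{\alpha}{18(3-\alpha)} \ \ge\ 1 + \frac{1}{90} \ >\ 1.01 .
\]
We can make $m$ exceed any constant by starting from several disjoint copies of $G$. This proves Theorem~\ref{thm:main}. \qed

\appendix

\section{Remark on Theorem 2}\label{appendix:thm2}
Theorem 8.2 of~\cite{H01} states that Max-Cut is NP-hard to approximate within $17/16 - \varepsilon$ for every $\varepsilon > 0$.
It is proved by a gap reduction that uses the gadgets of~\cite{TSSW00}, and Theorem~\ref{thm:maxcut} records this gap with the weaker ratio $18/17$.
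Requiring $\alpha \ge \frac12$ loses nothing: every graph has $\gamma(G) \ge \frac12$, so the second case cannot occur for smaller $\alpha$.
It also makes no difference if the result is read as a statement about weighted graphs.
For a graph on $n$ vertices, scale the total weight to $n^3$, round each weight down, and treat the weights as numbers of parallel edges.
This changes $\gamma(G)$ by $O(1/n)$, which the slack between $17/16$ and $18/17$ absorbs.

\end{document}
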